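# ON A NECESSARY AND SUFFICIENT TEST FOR THE FINITE SOLUTION OF NONLINEAR INEQUALITIES BY FIXED-COEFFICIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider algorithms for systems of differentiable inequalities which compute one Newton correction per block of inequalities in each iteration, and combine the corrections linearly, with fixed coefficients and any finite memory. Under a consistency assumption on the coefficients, we give an algebraic test which holds if and only if every convergent run, on every system satisfying Robinson's condition, reaches an exact solution in finitely many iterations. Neither a tightening of the inequalities nor a superlinear rate is needed: Newton's method with a constant step length passes exactly when that length exceeds one. The same argument shows that the Chambolle–Pock method, with its usual strict step size condition, terminates on every strictly feasible convex problem $Kx\in X$ in finite dimensions.

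## 1. Introduction

Design specifications are often stated as differentiable inequalities

$$g^j(x)\le 0,\qquad j=1,2,\ldots,M,\tag{1.1}$$

and a design which violates them only slightly is still rejected. In the tuning problem discussed by Polak and Mayne [1], for example, one needs an actual solution of (1.1), and a sequence converging to one is not enough.

Newton's method for inequalities [2] is fast, but it may approach the feasible set from outside forever. Polak and Mayne made it finite by applying it to tightened systems $g^j(x)+\varepsilon_i\le0$, with $\varepsilon_i\searrow0$ slowly enough for the quadratic rate to overtake it. Most later finite methods also use a tightening, or a prescribed overshoot or step length (see [3]–[7]).

A few methods are known to be finite with no such device. They include the reflection method of Motzkin and Schoenberg [8], the relaxation method on sufficiently obtuse polyhedra [9], Spingarn's method for linear inequalities [10], and the Douglas–Rachford method in certain polyhedral and epigraphical cases [11]. These results were obtained one method at a time, for linear or convex problems.

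It is therefore natural to ask which methods solve (1.1) finitely as they stand. We answer this for fixed-coefficient linear algorithms driven by Newton corrections, written in feedback form as in [12]. The class contains Newton, cyclic relaxation, momentum and primal-dual methods.

Our main result, Theorem 4.1, is a necessary and sufficient test for all convergent runs to terminate, on all continuously differentiable systems satisfying Robinson's condition. Convexity is not assumed. When the test holds, the remaining length of a run near its limit can be halved only a bounded number of times before it vanishes. The bound does not depend on the number of variables or on the sizes of the blocks. When the test fails, we construct a smooth system with a convergent run which never becomes feasible. Section 5 gives applications, including a finite Newton method which needs neither the tightening nor the third derivatives of [1].

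For linear recurrences, it is classical that a solution confined to a cone requires a positive characteristic root (see [13], [14]). We carry this principle over to nonlinear algorithms by averaging a run with positive weights. The closest earlier argument is the positive averaging used for a single method in [10] and [11]. Our weights are a discrete form of Pólya peaks.

## 2. The Algorithms

Consider the problem of finding a point satisfying

$$g(x)\le0,\tag{2.1}$$

where $g:\mathbb R^n\to\mathbb R^M$ is continuously differentiable. We use Robinson's condition in the form adopted in [1].

**Assumption 2.1.** For every $x\in\mathbb R^n$, $\;0\notin\operatorname{co}\{\nabla g^j(x)\mid g^j(x)\ge0\}$. □

Let the components of $g$ be divided into blocks $g_1,\ldots,g_m$. The *Newton correction* of block $i$ at $y$ is

$$w_i(y)\triangleq\arg\min\{\|w\|\mid g_i(y)-g_i'(y)w\le0\}.\tag{2.2}$$

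We shall sometimes use instead the *projection correction* $y-P_{X_i}(y)$ of a closed convex set $X_i$.

Real matrices act on tuples of vectors by forming linear combinations. The norm of a tuple is the sum of the norms of its members, and $\mathbf 1\triangleq(1,\ldots,1)^T\in\mathbb R^m$.

**Algorithm 2.1.**

*Parameters:* Real matrices $A$ $(d\times d)$, $B$ $(d\times m)$, $C$ $(m\times d)$, and a strictly lower triangular $D$ $(m\times m)$.

*Data:* Any $\xi_0\in(\mathbb R^n)^d$.

*Step 0:* Set $k=0$.

*Step 1:* For $i=1,\ldots,m$, compute
$$y_k^i=(C\xi_k+Dw_k)^i,\qquad w_k^i=w_i(y_k^i).\tag{2.3}$$

*Step 2:* Set
$$\xi_{k+1}=A\xi_k+Bw_k,\tag{2.4}$$
set $k=k+1$ and go to Step 1. □

The following consistency assumption is in force throughout.

**Assumption 2.2.**

a) The number 1 is a simple eigenvalue of $A$, and the other eigenvalues have modulus less than 1. There are vectors $\omega,\pi$ with $A\omega=\omega$, $\pi^TA=\pi^T$, $\pi^T\omega=1$ and $C\omega=\mathbf 1$.

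b) All components of $\gamma^T\triangleq-\pi^TB$ are positive.

c) $Cv\ne0$ for every eigenvector $v$ of $A$ with nonzero eigenvalue. □

By a), if no further corrections were made, all test points $y^i$ would come to rest at $x_k\triangleq\pi^T\xi_k$. We take $x_k$ as the current estimate of a solution. By b), each correction moves it in the proper direction:

$$x_{k+1}=x_k-\sum_i\gamma_iw_k^i.\tag{2.5}$$

Part c) excludes modes which never affect a test point.

Let $\zeta_k\triangleq\xi_k-\omega x_k$, $A_1\triangleq A-\omega\pi^T$ and $B_1\triangleq B+\omega\gamma^T$. Then

$$\zeta_{k+1}=A_1\zeta_k+B_1w_k,\qquad y_k=\mathbf 1x_k+C\zeta_k+Dw_k.\tag{2.6}$$

A *run* is an infinite sequence constructed by Algorithm 2.1. It *converges* if $w_k\to0$ and $x_k$ has a limit $\hat x$. In that case $y_k^i\to\hat x$ by (2.6), and $\hat x$ is feasible by (2.2). A convergent run *terminates* if $w_k=0$ for all large $k$, so that $x_k=\hat x$ after finitely many iterations. We call the algorithm *finite* if every convergent run terminates, for every $n$ and every system in $m$ blocks satisfying Assumption 2.1.

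Let $p_k\triangleq y_k-w_k$ be the corrected points. The transfer matrix from $w$ to $p$ is

$$G(z)\triangleq C(zI-A)^{-1}B+D-I=\frac{\mathbf 1\gamma^T}{1-z}+C(zI-A_1)^{-1}B_1+D-I.\tag{2.7}$$

**Definition 2.1.** An $m\times m$ matrix $F$ is *admissible* if there are no vectors $e_1,\ldots,e_m$ of a Euclidean space, not all zero, whose nonzero members lie in an open half-space $\{e\mid\langle e,u\rangle>0\}$, and which satisfy

$$\Big\langle e_i,\sum_jF_{ij}e_j\Big\rangle\le0\quad\text{for all }i.\tag{2.8}$$
□

An admissible matrix has a positive diagonal. It remains admissible when multiplied on either side by a positive diagonal matrix.

**Definition 2.2.** Algorithm 2.1 *passes the test* if the following three conditions hold.

(T1) $A$ has no eigenvalues other than 0 and 1.

(T2) $G(\rho)$ is admissible for every $\rho\in(0,1)$.

(T3) There are integers $a_i\ge b_i$ such that the matrix $\tilde G(z)\triangleq[z^{a_i-b_j}G_{ij}(z)]$ has an admissible limit as $z\to0$. □

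For $m=1$, conditions (T2) and (T3) say that $G$ is positive and bounded away from zero on $(0,1)$.

## 3. Sufficiency of the Test

Let $\hat x$ be feasible. By Assumption 2.1, there are a unit vector $u$ and a $\sigma>0$ such that

$$\langle\nabla g^j(\hat x),u\rangle>\sigma\|\nabla g^j(\hat x)\|\quad\text{whenever }g^j(\hat x)=0.\tag{3.1}$$

**Lemma 3.1:** For every $\eta>0$ there is a ball about $\hat x$ such that, whenever $y_k^i,p_k^i,y_l^i,p_l^i$ lie in it,

$$\langle w_k^i,u\rangle\ge\sigma\|w_k^i\|,\tag{3.2}$$

$$\langle w_l^i,p_k^i-p_l^i\rangle\le\eta\|w_l^i\|\big(\|y_k^i-y_l^i\|+\|w_k^i\|\big).\tag{3.3}$$

If the $g^j$ are convex, the term $\|y_k^i-y_l^i\|$ may be omitted. This stronger form also holds, with suitable $u$ and $\sigma$, for projection corrections of closed convex sets having a common interior point.

**Proof:** We drop the index $i$. The optimality conditions for (2.2) give $w_l=\sum_j\mu_j\nabla g^j(y_l)$, where $\mu_j\ge0$ and only tight linearized inequalities occur. In a small ball, these all have $g^j(\hat x)=0$. Hence (3.1) gives (3.2), and also $\sum_j\mu_j\le c\|w_l\|$ for a constant $c$.

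Suppose that $\mu_j>0$. The $j$th linearization at $y_l$ vanishes at $p_l$, and the one at $y_k$ is nonpositive at $p_k$. Therefore

$$\langle\nabla g^j(y_l),p_k-p_l\rangle\le\big[g^j(y_l)+\langle\nabla g^j(y_l),y_k-y_l\rangle-g^j(y_k)\big]+\langle\nabla g^j(y_k)-\nabla g^j(y_l),w_k\rangle .$$

Continuity of the gradients yields (3.3). For convex $g^j$, the bracket is nonpositive.

For projections, the left side of (3.3) is nonpositive. If all the sets contain a ball with center $\bar x\neq\hat x$ and radius $r$, then $\langle w_k,p_k-\bar x\rangle\ge r\|w_k\|$. Thus $\langle w_k,\hat x-\bar x\rangle\ge r\|w_k\|/2$ when $\|p_k-\hat x\|\le r/2$. □

For a summable sequence $v_k\in(\mathbb R^n)^m$, let

$$S_k\triangleq\sum_{l\ge k}v_l,\qquad T_k\triangleq\sum_{l\ge k}\|v_l\|.\tag{3.4}$$

The next lemma shows that every long stretch of such a sequence has a positive average on which the shift acts almost as a scalar.

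**Lemma 3.2:** For every $\delta\in(0,1)$ and every positive integer $L$, there is an integer $Q$ with the following property. If $T_k>0$ on an interval of $2Q+1$ consecutive indices, then there are $\rho\in[0,1]$ and weights $c_k\ge0$, supported in that interval, such that

$$\sum_kc_kT_k=1,\qquad\Big\|\sum_kc_k(S_{k+l}-\rho^lS_k)\Big\|\le\delta,\quad l=1,\ldots,L.\tag{3.5}$$

**Proof:** Let $r$ be a large integer and let $Q\ge r+r^2\log(1/\delta)$. Number the interval from $-Q$ to $Q$. If $T_{k+1}\le\delta T_k$ for some $k$ in it, take $\rho=0$ and the single weight $c_k=1/T_k$.

Otherwise $T_k\le\delta^{-|k|}T_0$ on the interval. Let $\kappa$ maximize $T_k\exp(-k^2/r^2)$ there. Comparison with $k=0$ gives $-r^2\log(1/\delta)\le\kappa\le0$. With $\rho\triangleq\exp(2\kappa/r^2)\le1$, maximality gives

$$T_{\kappa+j}\le\rho^j\exp(j^2/r^2)\,T_\kappa\le3\rho^jT_\kappa,\qquad|j|\le r.$$

Set $c_{\kappa+j}=\rho^{-j}\exp(-|j|/\sqrt r)$ for $|j|\le r$, and $c_k=0$ elsewhere. The norm in (3.5) is at most $\sum_k|c_{k-l}-\rho^lc_k|T_k$.

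When both weights in a term are nonzero, that term is at most $(\exp(L/\sqrt r)-1)c_kT_k$. There are at most $2L$ other nonzero terms. Since $T_k$ is nonincreasing, each of them is at most $3T_\kappa\exp(-(r-L)/\sqrt r)$. Finally, $T_\kappa\le\sum_kc_kT_k$. Hence (3.5) holds after normalization, once $r$ is large enough in terms of $\delta$ and $L$. □

**Lemma 3.3:** Let $H(z)=\sum_{l=0}^LH_lz^l$ be admissible for every $z\in[0,1]$, and let $\sigma>0$. Then there are $\eta_0>0$ and $N_0$, independent of $n$, for which the following is impossible.

There exist a summable sequence $\{v_k\}_{k\ge0}$, a unit vector $u$ and integers $0\le k_0<\cdots<k_{N_0}$, with $T_{k_{N_0}}>0$, such that, for $P_k\triangleq\sum_lH_lS_{k+l}$ and all $i$,

$$\langle v_k^i,u\rangle\ge\sigma\|v_k^i\|\quad\text{for all }k,\tag{3.6}$$

$$\langle v_l^i,P_k^i\rangle\le\eta_0\|v_l^i\|T_k\quad\text{whenever }k\le k_j,\ l\ge k_{j+1}\text{ for some }j.\tag{3.7}$$

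**Proof:** Suppose that such sequences exist for arbitrarily small $\eta_0$ and arbitrarily large $N_0$. Fix $\delta$, and apply Lemma 3.2 to the intervals beginning at $k_{\alpha(2Q+1)}$, $\alpha=0,1,\ldots$. We obtain as many numbers $\rho_\alpha$ and averages $E_\alpha=\sum_kc_kS_k$ as we wish.

Each $E_\alpha$ is a nonnegative combination of the $v_l$ with $l\ge k_{\alpha(2Q+1)}$, and the norms of its terms add up to 1. Hence, by (3.6),

$$\|E_\alpha\|\le1,\qquad\langle E_\alpha^i,u\rangle\ge\sigma\|E_\alpha^i\|,\qquad\sum_i\langle E_\alpha^i,u\rangle\ge\sigma.\tag{3.8}$$

By (3.5), the corresponding average of the $P_k$ is $H(\rho_\alpha)E_\alpha+O(\delta)$. Averaging (3.7) in both indices therefore gives

$$\langle E_\beta^i,(H(\rho_\alpha)E_\alpha)^i\rangle\le\eta_0+O(\delta),\qquad\alpha<\beta.\tag{3.9}$$

Now let $\delta,\eta_0\to0$, and let the number of averages tend to infinity. Along a diagonal subsequence, each $\rho_\alpha$ converges, and so does each inner product among $u$ and the $E_\alpha^i$. The limiting Gram matrix is positive semidefinite, so it is realized in a Hilbert space. In that space we have an infinite sequence $(\rho_\alpha,E_\alpha)$ which satisfies (3.8), and satisfies (3.9) with right side zero.

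Pass to a subsequence on which $\rho_\alpha\to\rho$ and $E_\alpha\to E$ weakly. Then $E$ satisfies (3.8). Letting first $\beta\to\infty$ and then $\alpha\to\infty$ in (3.9), we obtain $\langle E^i,(H(\rho)E)^i\rangle\le0$ for all $i$. This contradicts the admissibility of $H(\rho)$. □

We now put a run into the form required by Lemma 3.3. Suppose that $A$ has no eigenvalue in $(0,1)$, and that (T2) and (T3) hold. Adding a common integer to the $a_i$ and $b_i$, we may assume that they are all at least $d$.

The product of the factors $z-\mu$, over the eigenvalues $\mu\ne0,1$ of $A$ with multiplicity, is positive on $[0,\infty)$. By Pólya's theorem [15, §2.24], its product with a high power of $1+z$ has positive coefficients. Let $q(z)=\sum_rq_rz^r$ be that polynomial, normalized by $q(1)=1$. Under (T1) we take $q=1$. Then

$$H(z)\triangleq(1-z)q(z)\tilde G(z)\tag{3.10}$$

is a polynomial, admissible on $[0,1)$. The matrix $H(1)=\mathbf 1\gamma^T$ is also admissible, because (2.8) would give $\|\sum_i\gamma_ie_i\|^2\le0$.

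Consider a convergent run satisfying (3.2) for all $k$. By (2.5), $\{w_k\}$ is summable and $x_k-\hat x=\gamma^T\sum_{l\ge k}w_l$. Put $v_k^i\triangleq w_{k+b_i}^i$. Then

$$\sum_rq_r(p^i_{k+a_i+r}-\hat x)=\sum_l(H_lS_{k+l})^i=P_k^i.\tag{3.11}$$

To see this, let $z$ act as the forward shift. The polynomial $z^dq(z)$ is divisible by $\det(zI-A_1)$, so applying it to (2.6) eliminates $\zeta$. By (2.7), $z^dq(z)(p-\mathbf 1\hat x)$ equals the polynomial $z^d(1-z)q(z)G(z)$ applied to the tail sums of $w$. Shifting row $i$ by $a_i-d$ gives (3.11).

**Theorem 3.1:** Suppose that Algorithm 2.1 passes the test.

a) For every $\sigma>0$ there are $\eta>0$ and $N$, depending only on $\sigma$ and the coefficients, with the following property. If a convergent run satisfies (3.2) and (3.3) for all $i$ and all $l>k\ge0$, then the nonzero values of the remaining length $\Lambda_k\triangleq\sum_{l\ge k}\|w_l\|$ lie in at most $N$ of the intervals $(2^j,2^{j+1}]$, $j\in\mathbb Z$.

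b) The algorithm is finite.

**Proof:** a) Let $a=\max_ia_i$, so that $\Lambda_{k+a}\le T_k\le\Lambda_k$. By (3.11) with $q=1$, we have $\|p^i_{k+a_i}-\hat x\|=O(T_k)$. Since $a_i\ge b_i$, we also have $\|w^i_{k+a_i}\|\le T_k$. Thus $\|y^i_{k+a_i}-\hat x\|=O(T_k)$, and (3.3) yields

$$\langle v_l^i,P_k^i\rangle\le c\|v_l^i\|(\eta T_k+T_{l-a}),\qquad l>k+a,\tag{3.12}$$

where $c$ depends only on the coefficients. Take $\eta=\eta_0/(2c)$.

Let $t_0<t_1<\cdots$ be the times at which $\Lambda_k$ enters a new interval. Then $\Lambda_{t_{j+r}}\le2^{1-r}\Lambda_{t_j}$. Choose an integer $r>2a$ with $c\,2^{1+2a-r}\le\eta_0/2$, and put $k_j=t_{jr}$. For $k\le k_j$ and $l\ge k_{j+1}$,

$$T_{l-a}\le\Lambda_{t_{(j+1)r-a}}\le2^{1+2a-r}\Lambda_{t_{jr+a}}\le2^{1+2a-r}T_k .$$

Hence (3.7) holds. If more than $N_0r+a$ intervals were visited, we would also have $T_{k_{N_0}}>0$, contradicting Lemma 3.3.

b) By Lemma 3.1, part a) applies to a tail of any convergent run. Since $\Lambda_k\to0$, it follows that $\Lambda_k=0$ for some $k$. □

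For convex problems, (T1) can be weakened.

**Theorem 3.2:** Suppose that $A$ has no eigenvalue in $(0,1)$ and that (T2) and (T3) hold. Then every convergent run terminates if the $g^j$ are convex and $g(\bar x)<0$ for some $\bar x$. The same is true for projection corrections of closed convex sets having a common interior point.

**Proof:** In the first case Assumption 2.1 holds by convexity. In both cases, we may start the run at a time after which the stronger form of Lemma 3.1 applies with $\eta=\eta_0/2$. The $q_r$ are positive and sum to 1. Hence (3.11) gives, for $l-k$ large enough,

$$\langle v_l^i,P_k^i\rangle\le\|v_l^i\|\big(\eta T_k+\|p^i_{l+b_i}-\hat x\|\big).$$

If the run does not terminate, then $T_k>0$ for all $k$. Since $p_l^i\to\hat x$, we can choose $k_0<k_1<\cdots$ successively so that (3.7) holds. This contradicts Lemma 3.3. □

## 4. Necessity of the Test

A square matrix $F$ is *strictly semimonotone* [16] if, for every nonzero $t\ge0$, there is an $i$ with $t_i>0$ and $(Ft)_i>0$. By compactness of the simplex, such matrices form an open set. If $F$ is admissible and the unit vectors $e_i$, $i\in J$, lie in an open half-space, then $[F_{ij}\langle e_i,e_j\rangle]_{i,j\in J}$ is strictly semimonotone. If $F$ is not admissible, this fails for some such vectors.

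**Lemma 4.1:** Suppose that $F$ is a limit of strictly semimonotone matrices but is not one itself. Then $F_{JJ}t=0$ for some nonempty index set $J$ and some $t>0$.

**Proof:** Choose a minimal nonempty $J$ for which $F_{JJ}t\le0$ has a solution $t>0$. Suppose that $(F_{JJ}t)_i<0$, and let $J'=J\setminus\{i\}$.

If $J'$ is nonempty, then $F_{J'J'}$ is strictly semimonotone, by minimality. Apply the Knaster–Kuratowski–Mazurkiewicz lemma, in its form for open sets, to the subsets $\{s\mid s_j>0,\ (F_{J'J'}s)_j>0\}$ of the simplex. It gives an $s$ with $F_{J'J'}s>0$. Extend it by $s_i=0$. If $J'$ is empty, take $s=0$.

For small $\varepsilon>0$, we have $t-\varepsilon s>0$ and $F_{JJ}(t-\varepsilon s)<0$. These inequalities persist for all matrices near $F$, which is a contradiction. □

**Lemma 4.2:** Suppose that $A$ has no eigenvalue in $(0,1)$ and that (T2) fails. Then some system of $m$ linear inequalities in $\mathbb R^m$, satisfying Assumption 2.1, has a convergent run in which no $x_k$ is feasible.

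**Proof:** There are unit vectors $e_i$ in an open half-space such that $F(\rho)\triangleq[G_{ij}(\rho)\langle e_i,e_j\rangle]$ fails to be strictly semimonotone for some $\rho\in(0,1)$. As $\rho\to1$, the matrix $(1-\rho)F(\rho)$ tends to $[\gamma_j\langle e_i,e_j\rangle]$, which is strictly semimonotone. Hence there is a largest such $\rho<1$. At this $\rho$, Lemma 4.1 supplies $J$ and $t$.

For $i\in J$, let $g^i(x)=\langle e_i,x\rangle$ and $w_k^i=\rho^kt_ie_i$. For $i\notin J$, let $g^i=-1$ and $w_k^i=0$. Put $\xi_k=(\rho I-A)^{-1}Bw_k$.

Then (2.4) holds and $p_k=G(\rho)w_k$. Consequently $\langle e_i,p_k^i\rangle=0$ for $i\in J$, so $w_k^i$ is the Newton correction at $y_k^i$. Finally, $x_k$ is a nonzero positive combination of the $e_i$, $i\in J$. Since $\langle x_k,x_k\rangle>0$, some $\langle e_i,x_k\rangle$ is positive. □

The other counterexamples are obtained by choosing the run first and fitting the inequalities to it.

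**Lemma 4.3:** Let $e_i$, $i\in J\ne\emptyset$, be unit vectors in an open half-space. Let $w_k\to0$, with $w_k^i=0$ for $i\notin J$ and

$$w_k^i=\alpha_k^i(e_i+\varepsilon_k^i),\qquad\alpha_k^i>0,\quad i\in J.$$

Let $\xi_k\to0$ satisfy (2.4), and put $y_k=C\xi_k+Dw_k$ and $p_k=y_k-w_k$. Suppose that, for some $\theta<1$, all $i\in J$ and all large $k$,

$$0<\|y_{k+1}^i\|\le\theta\|y_k^i\|,\qquad\|\varepsilon_k^i\|+|\langle e_i,p_k^i\rangle|=O(\|y_k^i\|^N)\ \text{ for every }N.\tag{4.1}$$

Then a tail of this sequence is a convergent run, with no feasible $x_k$, on a $C^\infty$ system which has one inequality per block and satisfies Assumption 2.1.

**Proof:** Let $\chi$ be a smooth function, equal to 1 near the origin and supported in the ball of radius $(1-\theta)/4$. Put $g^i=-1$ for $i\notin J$. For $i\in J$, put $g^i(x)=\langle e_i,x\rangle-\phi_i(x)$, where

$$\phi_i(x)\triangleq\sum_{k\ge k_0}\chi\Big(\frac{x-y_k^i}{\|y_k^i\|}\Big)\big[\langle e_i,p_k^i\rangle-\langle\varepsilon_k^i,x-p_k^i\rangle\big].$$

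By (4.1), the terms have disjoint supports, $\phi_i$ is $C^\infty$, and $\phi_i$ vanishes at 0 with all its derivatives. For large $k_0$ the gradients $\nabla\phi_i$ are uniformly small, so Assumption 2.1 holds.

Near $y_k^i$ we have $g^i(x)=\langle e_i+\varepsilon_k^i,x-p_k^i\rangle$. Hence the Newton correction at $y_k^i$ is $w_k^i$.

By (2.5), $x_k=\sum_{i\in J}\beta_k^i(e_i+o(1))$ with $\beta_k^i>0$. The half-space condition gives $\max_{i\in J}\langle e_i,x_k\rangle\ge c\|x_k\|>0$ for large $k$, with $c$ constant. Since $\phi_i(x)=o(\|x\|)$, these $x_k$ are infeasible. □

**Theorem 4.1:** Under Assumption 2.2, the following statements are equivalent.

a) Algorithm 2.1 is finite.

b) For every $C^\infty$ system in at most $\max\{3,2m\}$ variables, with one inequality per block and satisfying Assumption 2.1, every convergent run contains a feasible $x_k$.

c) Algorithm 2.1 passes the test.

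**Proof:** Theorem 3.1 shows that c) implies a), and a) clearly implies b). Suppose that the test fails. We shall contradict b).

For a positive integer $h$, define $\tau$ on the nonnegative multiples of $1/h$ by

$$\tau(0)=1,\qquad\tau(s+1/h)=\exp(-1/\tau(s)).$$

Then $\tau(s+1/h)=O(\tau(s)^N)$ for every $N$. We take $h=1$ except in Case 4.

Let $\sum_{l\ge-d}R_lz^l$ and $\sum_{l\ge-d}G_lz^l$ be the Laurent series at 0 of $(zI-A)^{-1}B$ and $G(z)$. Their coefficients grow at most geometrically. For inputs which decay like $\tau$, the sequence $\xi_k=\sum_lR_lw_{k+l}$ therefore solves (2.4), tends to zero, and gives

$$p_k=\sum_{l\ge-d}G_lw_{k+l}.\tag{4.2}$$

We use this solution in Cases 1, 3, 4 and 5. Corrections which are not specified are zero.

*Case 1: (T1) fails.* Let $Av=\mu v$ with $0<|\mu|<1$. By Assumption 2.2 c), we may suppose that $(Cv)_i=1$ for some $i$. Work in $\mathbb R^3=\mathbb C\times\mathbb R$, with $e_i=(0,1)$ and $w_k^i=\tau(k)e_i$. Add to $\xi_k$ the free solution $\mu^kv$ in the factor $\mathbb C$. Then $\|y_k^i\|\sim|\mu|^k$, while $\langle e_i,p_k^i\rangle=O(\tau(k-d))$. Lemma 4.3 applies.

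*Case 2: (T1) holds and (T2) fails.* Lemma 4.2 applies.

In the remaining cases (T1) and (T2) hold, and (T3) fails. No entry $G_{ij}$ vanishes identically, since each has a pole at 1. Let $\nu_{ij}$ be the lowest exponent in its Laurent series at 0.

*Case 3: $\nu_{ii}>0$ for some $i$.* Take a unit vector $e_i$ and $w_k^i=\tau(k)e_i$. Then $p_k^i=O(\tau(k+1))$ and $\|y_k^i\|\sim\tau(k)$. Lemma 4.3 applies.

From now on all $\nu_{ii}\le0$. Give the arc from $i$ to $j\ne i$ the length $\nu_{ij}-\nu_{ii}$.

*Case 4: some simple cycle has negative length.* Let $J$ be its set of vertices, let $h=|J|$, and let $j(i)$ be the successor of $i$. Distributing the deficit equally around the cycle, we find multiples $s_i$ of $1/h$ such that

$$s_{j(i)}+\nu_{i,j(i)}<s_i+\nu_{ii},\qquad i\in J.$$

Take orthonormal $e_i$ and $w_k^i=\tau(k+s_i)e_i$ for $i\in J$. By (4.2), the $e_i$ components of $p_k^i$ and $y_k^i$ are $O(\tau(k+s_i+\nu_{ii}))$. For $j\in J\setminus\{i\}$, the $e_j$ component of $y_k^i$ has the exact order $\tau(k+s_j+\nu_{ij})$. Hence $\|y_k^i\|$ has the exact order $\tau(k+s_i')$ for some $s_i'<s_i+\nu_{ii}$. Lemma 4.3 applies.

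*Case 5: no cycle has negative length.* Shortest path distances give integers $b_i$ with $b_j-b_i\le\nu_{ij}-\nu_{ii}$. Put $a_i=b_i-\nu_{ii}\ge b_i$. Then $\tilde G(0)$ exists and has a nonzero diagonal. It is not admissible, because (T3) fails, whereas $\tilde G(\rho)$ is admissible for $0<\rho<1$. By Lemma 4.1, there are a set $J$, numbers $t_j>0$ and unit vectors $e_j$ in an open half-space such that

$$\sum_{j\in J}\tilde G_{ij}(0)\,t_j\langle e_i,e_j\rangle=0,\qquad i\in J.\tag{4.3}$$

For the $i\in J$ with $a_i>b_i$, choose orthonormal vectors $f_i$ orthogonal to all the $e_j$. For the other $i\in J$, let $f_i=0$. This requires at most $2m$ dimensions. Set

$$w^i_{k+b_i}=t_i\tau(k)\big(e_i+\tau(k)f_i\big),\qquad i\in J.$$

By (4.2) and (4.3), $\langle e_i,p^i_{k+a_i}\rangle=O(\tau(k+1))$. In the notation of Lemma 4.3, also $\varepsilon^i_{k+a_i}=O(\tau(k+1))$.

If $a_i=b_i$, then $\langle e_i,y^i_{k+a_i}\rangle\sim t_i\tau(k)$. If $a_i>b_i$, then $\langle f_i,y^i_{k+a_i}\rangle\sim\tilde G_{ii}(0)t_i\tau(k)^2$. In either event, there are positive constants $c,c'$ with

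$$c\,\tau(k)^2\le\|y^i_{k+a_i}\|\le c'\tau(k)$$

for large $k$. Hence (4.1) holds, and Lemma 4.3 applies once more. □

For rational coefficients, finiteness is consequently decidable. Indeed, (T2) is a first-order statement about real numbers, to which Tarski's procedure applies. Cases 3–5 reduce (T3) to a shortest path computation and one more admissibility check.

Theorem 4.1 concerns fixed coefficients and arbitrary initial states. For convex problems alone, Theorem 3.2 and Lemma 4.2 do not decide every algorithm. They leave open those which fail (T3) while satisfying (T2), and those with an eigenvalue in $(0,1)$.

## 5. Applications

**Example 5.1 (Newton's method).** Let $m=1$ and $x_{k+1}=x_k-\lambda w_1(x_k)$, with $\lambda>0$. Then

$$G(z)=\frac{z+\lambda-1}{1-z}.$$

The method is finite if and only if $\lambda>1$. □

**Example 5.2 (cyclic relaxation).** Apply the step of Example 5.1 to $m\ge2$ blocks in turn. Then $G_{ij}(z)$ equals $\lambda/(1-z)$, less 1 if $j=i$, and less $\lambda$ if $j<i$. Hence

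$$\sum_{i,j}G_{ij}(z)\langle e_i,e_j\rangle=\lambda\Big(\frac1{1-z}-\frac12\Big)\Big\|\sum_ie_i\Big\|^2+\Big(\frac\lambda2-1\Big)\sum_i\|e_i\|^2 ,$$

and the test is passed for $\lambda\ge2$.

For $1<\lambda<2$, take $z=\lambda-1$ and two unit vectors with inner product $-2\sqrt{\lambda-1}/\lambda>-1$. The matrix $[G_{ij}(z)\langle e_i,e_j\rangle]_{i,j\le2}$ then has a positive null vector, so (T2) fails. For $\lambda\le1$, the test fails on the diagonal. Thus the reflection step of [8] is the shortest finite one, and it remains finite for nonconvex inequalities. □

**Example 5.3 (a parallel primal-dual method).** Let $x_k$ obey (2.5), and let

$$y_k^i=x_k-\sum_j\gamma_jw_{k-1}^j+w_{k-1}^i.$$

With $R=\mathbf 1\gamma^T$, we find

$$z(1-z)G(z)=(1-z)^2(I-R)+z^2R.\tag{5.1}$$

If $\sum_i\gamma_i<1$, the right side is positive definite for $0\le z<1$, in the inner product weighted by $\gamma$. The test is therefore passed, with $a_i=1$ and $b_i=0$. With one inequality per block, no quadratic program has to be solved.

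The choice $\gamma_i=1/m$, $m\ge2$, gives Spingarn's method. The only possible admissible limit in (T3) is then $I-R$, which annihilates $(e,\ldots,e)$. So this method, although finite for linear inequalities [10], is not finite for smooth ones. □

**Example 5.4 (momentum).** The heavy ball method

$$y_{k+1}=y_k+\beta(y_k-y_{k-1})-\lambda w_k,\qquad0<\beta<1,\quad\lambda>0,$$

fails (T1). It can fail to terminate even with projections onto one convex set in the plane. Here $G(z)=\lambda z/((1-z)(z-\beta))-1$, so $\kappa\triangleq-G(\beta^2)>0$. The recurrence is satisfied by $y_k=p_k+w_k$, where

$$w_k=(2\kappa\beta^{3k},\ \beta^{2k}),\qquad p_k=\big(\beta^k+2\kappa G(\beta^3)\beta^{3k},\ -\kappa\beta^{2k}\big).$$

With $s=\beta^{l-k}$, we have, as $\min\{k,l\}\to\infty$,

$$\langle w_k,p_l-p_k\rangle=-\kappa\beta^{4k}\big[(s-1)^2+o(1)(1+s)\big].$$

This is negative for distinct $k,l\ge k_0$, if $k_0$ is large. Thus $p_k$ is the projection of $y_k$ onto $\bigcap_{k\ge k_0}\{x\mid\langle w_k,x-p_k\rangle\le0\}$. This set contains a ball about $(0,-1)$, but it contains no $y_k$ with $k\ge k_0$. □

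Example 5.1 suggests a replacement for the algorithm of [1]. We treat $g$ as one block, write $w(x)$ for its correction, and let $f(x)\triangleq\frac12\|g(x)_+\|^2$. The acceptance rule in Step 2 is a standard stabilization device (see [17]).

**Algorithm 5.1.**

*Parameters:* $\lambda\in(1,2)$, $\theta\in(\lambda-1,1)$, $L>0$.

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $k=0$, $j=0$.

*Step 1:* If $g(x_k)\le0$, stop.

*Step 2:* If $w(x_k)$ exists and $\|w(x_k)\|\le L\theta^j$, set $x_{k+1}=x_k-\lambda w(x_k)$ and $j=j+1$. Else obtain $x_{k+1}$ by one step of the Armijo gradient method for $f$.

*Step 3:* Set $k=k+1$ and go to Step 1. □

**Theorem 5.1:** Suppose that $g$ is continuously differentiable and satisfies Assumption 2.1.

a) If Algorithm 5.1 constructs a bounded sequence, it stops at a solution after finitely many iterations.

b) If $\hat x$ is feasible and satisfies (3.1), then from any $x_0$ close enough to $\hat x$, the iteration $x_{k+1}=x_k-\lambda w(x_k)$, $1<\lambda<2$, reaches a solution in at most $2/\sigma^2$ steps.

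**Proof:** Let $\hat x$ be feasible. For $x$ near $\hat x$, a vector $tu$ with $t=O(\|g(x)_+\|)$ is feasible in (2.2). Hence $w(x)$ exists and tends to zero as $x\to\hat x$.

Put $x^+=x-\lambda w(x)$. The point $x-w(x)$ lies at distance $(\lambda-1)\|w(x)\|$ from $x^+$, and it violates the linearization at $x^+$ by only $o(\|w(x)\|)$. A move of that order along $-u$ removes the violation. Thus, near $\hat x$,

$$\|w(x^+)\|\le\theta\|w(x)\|.\tag{5.2}$$

a) Suppose that the sequence is infinite. If only finitely many Newton steps are taken, the Armijo method produces an accumulation point with $\nabla f=0$ [18]. This point is feasible by Assumption 2.1, so a further Newton step would be accepted near it.

Hence infinitely many Newton steps are taken. Their corrections tend to zero, so the points at which they are taken have a feasible accumulation point $\hat x$. Once such a point is close enough to $\hat x$, (5.2) shows that all later steps are Newton steps, remain near $\hat x$, and form a convergent run. This run terminates by Example 5.1, which is a contradiction.

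b) By (5.2) and Lemma 3.1, given $\eta>0$, we may assume that (3.2) holds and that

$$\langle w_l,p_k-p_l\rangle\le\eta\|w_l\|\|w_k\|,\qquad k<l.\tag{5.3}$$

Suppose that $w_0,\ldots,w_{N-1}$ are nonzero. Let $\mu=\lambda-1$, $c_{-1}=0$ and $c_k=1/\|w_k\|$. The $c_k$ increase, by (5.2). Let $Z_l=\sum_{k<l}(\mu c_k+c_{k-1})w_k$.

Multiply (5.3) by $c_k-c_{k-1}$ and sum over $k<l$. Since $p_k-p_{k+1}=\mu w_k+w_{k+1}$, we obtain

$$\langle w_l,Z_l\rangle+c_{l-1}\|w_l\|^2\le\eta l\|w_l\|.$$

Consequently $\|Z_{l+1}\|^2\le\|Z_l\|^2+\mu^2+2\lambda\eta l$. On the other hand, $\langle Z_N,u\rangle\ge\sigma\mu N$. Hence

$$\sigma^2\mu^2N^2\le\mu^2N+\lambda\eta N^2,$$

and the choice $\eta=\sigma^2\mu^2/(2\lambda)$ gives $N\le2/\sigma^2$. □

Finally, let $K$ be a linear map between Euclidean spaces, and let $X$ be closed and convex. For the problem $Kx\in X$, the method of Chambolle and Pock [19] can be written

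$$y_k=K(x_k-sK^*w_{k-1})+w_{k-1},\qquad w_k=y_k-P_X(y_k),\qquad x_{k+1}=x_k-sK^*w_k,\tag{5.4}$$

where $s>0$ is the product of its two step sizes. Linear matrix inequalities are a special case of this problem.

**Theorem 5.2:** a) Suppose that $K\bar x\in\operatorname{int}X$ for some $\bar x$, and that $s\|K\|^2<1$. Then, for all $x_0$ and $w_{-1}$, the iteration (5.4) satisfies $w_k=0$ and $Kx_k\in X$ for all large $k$.

b) Suppose that the $g^j$ are convex and continuously differentiable, that $g(\bar x)<0$ for some $\bar x$, and that $\sum_i\gamma_i<1$. Then every run of Example 5.3 converges and terminates.

**Proof:** a) Let $X$ contain the ball of radius $r>0$ about $K\bar x$, and let $p_k=y_k-w_k$. Then

$$\langle w_k,p_k-K\bar x\rangle\ge r\|w_k\|.\tag{5.5}$$

Put $W_k=sK^*w_k$ and $V_k=\|x_k-\bar x\|^2+s\|w_{k-1}\|^2$. Expansion gives

$$2s\langle w_k,p_k-K\bar x\rangle=V_k-V_{k+1}-\|W_{k-1}\|^2+\|W_k-W_{k-1}\|^2-s\|w_k-w_{k-1}\|^2\le V_k-V_{k+1}.\tag{5.6}$$

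Hence $\{w_k\}$ is summable, $x_k\to\hat x$, and $p_k\to K\hat x\in X$. By (5.5), the vector $u=K(\hat x-\bar x)$ satisfies $\langle w_k,u\rangle\ge r\|w_k\|/2$ for large $k$.

Define $S_k$ and $T_k$ by (3.4) with $v_k=w_k$. Let $H(z)=H_0+H_1z+H_2z^2$ be the right side of (5.1), with $R=sKK^*$. Then (5.4) gives

$$p_{k+1}-K\hat x=H_0S_k+H_1S_{k+1}+H_2S_{k+2}.\tag{5.7}$$

Suppose that $T_k>0$ for all $k$. Apply Lemma 3.2 with $\delta\to0$, on intervals tending to infinity. Along a subsequence, the resulting $\rho_\alpha$ and $E_\alpha$ converge to some $\rho$ and $E$. We have $\langle E,u\rangle\ge r/2$, so $K^*E\ne0$.

For fixed $k$, the projection inequality gives $\langle w_l,p_k-K\hat x\rangle\le\|w_l\|\|p_l-K\hat x\|$. Averaging in $l$ and passing to the limit, we obtain $\langle E,p_k-K\hat x\rangle\le0$. Averaging now in $k$ and using (5.7), we get

$$0\ge\langle E,H(\rho)E\rangle=(1-\rho)^2\big(\|E\|^2-s\|K^*E\|^2\big)+\rho^2s\|K^*E\|^2>0 .$$

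This contradiction proves a).

b) Take $s=1$ and $Kx=(x,\ldots,x)$, and use on the range the inner product weighted by $\gamma$. Then $\|K\|^2=\sum_i\gamma_i<1$, and the two linear equations in (5.4) are those of Example 5.3. By convexity, each linearized set contains the feasible set. Thus the corrections exist, and (5.5) holds for some $r>0$. By (5.6) the run converges, and by Theorem 3.1 it terminates. □

## References

[1] E. Polak and D. Q. Mayne, "On the Finite Solution of Nonlinear Inequalities," Memo. UCB/ERL M78/80, University of California, Berkeley, 1978.

[2] S. M. Robinson, "Extension of Newton's Method to Nonlinear Functions with Values in a Cone," Numer. Math., Vol. 19, 1972, pp. 341-347.

[3] D. Q. Mayne, E. Polak and A. J. Heunis, "Solving Nonlinear Inequalities in a Finite Number of Iterations," J. Optim. Theory Appl., Vol. 33, 1981, pp. 207-221.

[4] M. Fukushima, "A Finitely Convergent Algorithm for Convex Inequalities," IEEE Trans. Automat. Control, Vol. 27, 1982, pp. 1126-1127.

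[5] C. H. J. Pang, "Finitely Convergent Algorithm for Nonconvex Inequality Problems," arXiv:1405.7280, 2014.

[6] V. I. Kolobov, S. Reich and R. Zalas, "Finitely Convergent Deterministic and Stochastic Iterative Methods for Solving Convex Feasibility Problems," Math. Program., Vol. 194, 2022, pp. 1163-1183.

[7] H. H. Bauschke and T. T. Tung, "Finite Convergence of a Generalized Perceptron Algorithm," arXiv:2604.22265, 2026.

[8] T. S. Motzkin and I. J. Schoenberg, "The Relaxation Method for Linear Inequalities," Canad. J. Math., Vol. 6, 1954, pp. 393-404.

[9] J.-L. Goffin, "The Relaxation Method for Solving Systems of Linear Inequalities," Math. Oper. Res., Vol. 5, 1980, pp. 388-414.

[10] J. E. Spingarn, "A Primal-Dual Projection Method for Solving Systems of Linear Inequalities," Linear Algebra Appl., Vol. 65, 1985, pp. 45-62.

[11] H. H. Bauschke, M. N. Dao, D. Noll and H. M. Phan, "On Slater's Condition and Finite Convergence of the Douglas–Rachford Algorithm for Solving Convex Feasibility Problems in Euclidean Spaces," J. Global Optim., Vol. 65, 2016, pp. 329-349.

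[12] L. Lessard, B. Recht and A. Packard, "Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints," SIAM J. Optim., Vol. 26, 2016, pp. 57-95.

[13] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*, Clarendon Press, Oxford, 1991.

[14] A. Tiwari, "Termination of Linear Programs," Proc. CAV 2004, Lecture Notes in Computer Science, Vol. 3114, pp. 70-82.

[15] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[16] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[17] E. Polak, "On the Global Stabilization of Locally Convergent Algorithms," Automatica, Vol. 12, 1976, pp. 337-342.

[18] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, New York, 1997.

[19] A. Chambolle and T. Pock, "A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging," J. Math. Imaging Vision, Vol. 40, 2011, pp. 120-145.
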